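\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,float,algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\lsc}{\Phi_{lsc}^{\mathbb{R}}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\newtheorem{assumption}[lemma]{Assumption}

\title{Complexity of primal-dual algorithms for abstract convex functions composed with a linear operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

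\begin{document}
\maketitle

\begin{abstract}
We study how many proximal steps are needed to solve globally the saddle point problem which abstract convexity with respect to quadratic functions attaches to $f+g\circ L$. The answer is governed by one determinant, built from the spectrum of $L^*L$ and the curvature of the multiplier. Up to polynomial factors, the complexity lies between this determinant and its square root. The upper bound comes from a primal-dual algorithm which converges globally, without convexity and without conditions on its iterates. The lower bound holds for all randomized methods. As consequences, we obtain the exact threshold between dimension-free and exponential complexity under quadratic growth, and a characterization of the operators for which the saddle value can be computed at all.
\end{abstract}

\section{Introduction}
The subject of this paper is the saddle point problem
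\begin{equation}\label{SP}
\inf_{x\in X}\ \sup_{\psi\in\lsc}\ \Lag(x,\psi):=f(x)+\psi(Lx)-g^*_\Phi(\psi). \tag{SP}
\end{equation}
Here $X,Y$ are real Hilbert spaces, $L:X\to Y$ is bounded and linear, $f$ and $g$ are proper and lower semicontinuous (lsc), and $\lsc$ is the class of functions $\psi(y)=-a\|y\|^2+\langle u,y\rangle$ with $a\in\R$. Abstract convexity with respect to this class covers every lsc function with a quadratic minorant \cite{Rub}. If $(\hat x,\hat\psi)$ is a saddle point, then $\hat x$ is a global minimizer of $f+g\circ L$, although neither function has to be convex. This raises the hope of finding global minimizers by splitting.

\emph{Our aim is to determine, for every operator $L$, how many proximal steps on $f$ and $g$ are needed to solve \eqref{SP} globally.}

Building on \cite{BLT}, Bednarczuk and Tran \cite{BT} proposed algorithms of Chambolle--Pock type \cite{CP} for two cases of \eqref{SP}: convex $g$ with linear $\psi$, and $L=\Id$. Their convergence theorems are conditional on inequalities which the generated sequences must satisfy at every step, and their ergodic estimate contains a term which does not tend to zero. Other analyses of primal-dual methods with nonconvex terms require the whole objective to be convex \cite{MSMC}, impose a weak Minty condition on the primal-dual operator \cite{ELP}, are local \cite{BTS}, or lead to critical points \cite{TCP}. To our knowledge, neither a globally convergent splitting method for \eqref{SP} with a general $L$ nor a lower bound was known.

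Our contribution is to provide both. Let $a$ be the quadratic coefficient of the multiplier $\hat\psi$, and put
\[
P=aL^*L-\min\sigma(aL^*L)\,\Id,\qquad \D(t)=\prod_{p_j>t}\Big(\frac{p_j}{t}\Big)^{1/2},
\]
where $p_j$ are the eigenvalues of $P$. Suppose that $\Lag(\cdot,\hat\psi)$ exceeds its minimum by at least $\mu\|\cdot-\hat x\|^2$. For $X=\R^d$, the least number $N$ of proximal steps which locates $\hat x$ to a fixed small relative accuracy satisfies
\[
\tfrac1{30}\,\D(2\mu)^{1/2}\ \le\ N\ \le\ \mathrm{poly}(d)\,\D(2\mu).
\]
This is part of Theorem \ref{thm:main} and Corollary \ref{cor:main}, which also give the following.
\begin{itemize}
\item If $|a|\,(\max\sigma(L^*L)-\min\sigma(L^*L))<2\mu$, one proximal step on each function per iteration gives strong convergence to $\hat x$, at a dimension-free ergodic rate $O(1/N)$. For any constant larger than $2$, the worst-case cost is exponential in the dimension.
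\item The multiplier is governed by $\D(\mu)$ when $a>0$. It can be exponentially harder to find than the minimizer.
\item Without growth, the saddle value can be computed to every accuracy in a bounded number of steps if and only if $P$ is compact.
\end{itemize}
In both cases treated in \cite{BT} one has $P=0$. The lower bounds show that the restriction to these cases reflects a real obstruction.

Several ingredients come from earlier work. Linearizing a concave quadratic at the points of a net is classical in global optimization, at a cost exponential in the number of concave directions \cite{Vav}. Here only the eigenvalues above $2\mu$ are paid for. It is also known that quadratic growth which dominates weak convexity yields a secant inequality \cite{LDZ}. Our nets use Gaussian coding of ellipsoids \cite{DPP,EM} and the random covering argument of Rogers \cite{Rog}. The lower bounds follow the general scheme of hiding a minimizer from the oracle \cite{NY}, but must do so against an oracle which itself minimizes globally.

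Section \ref{sec:pre} introduces the oracle and the determinant. Section \ref{sec:alg} presents the algorithm and proves its convergence in Theorem \ref{thm:conv}. Section \ref{sec:comp} contains the complexity bounds, and Section \ref{sec:ex} gives examples. A covering lemma is proved in the appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{$\lsc$-Saddle Points}
For a self-adjoint operator $T$ we write $T[x]=\langle Tx,x\rangle$, and $\sigma(T)$ is its spectrum. The letter $C$ stands for absolute constants. We assume throughout that $\|L\|\le1$, which can be arranged by rescaling $Y$.

On either space, we identify $\phi=(a,u)\in\lsc$ with the function $-a\|\cdot\|^2+\langle u,\cdot\rangle$. The $\lsc$-conjugate of $h$ is $h^*_\Phi(\phi)=\sup(\phi-h)$. As in \cite{BT}, saddle points are understood through the KKT conditions.

\begin{definition}
A pair $(\hat x,\hat\psi)$ is a \emph{saddle point} of \eqref{SP} if $\hat x$ minimizes $f+\hat\psi\circ L$ and $L\hat x$ minimizes $g-\hat\psi$.
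\end{definition}

In that case the number $\hat F=f(\hat x)+g(L\hat x)$ is finite, and for all $x$ and $\psi$,
\[
\Lag(\hat x,\psi)\le \hat F=\Lag(\hat x,\hat\psi)\le\Lag(x,\hat\psi)\le f(x)+g(Lx).
\]
The \emph{dual gap} $\G(\psi)=\hat F-\inf_x\Lag(x,\psi)$ is therefore nonnegative. It is convex in $\psi$.

\subsection{$\lsc$-Proximal Oracle}
\begin{definition}
A \emph{call} for $h\in\{f,g\}$ takes $\phi\in\lsc$. It returns $\inf(h-\phi)$ and, if there is one, a minimizer of $h-\phi$.
\end{definition}

Calls include proximal steps with every stepsize, the minimization problems which compute the $\lsc$-proximal operator of \cite{BLT}, and the primal steps of all primal-dual algorithms in \cite{BT}. As in \cite[Section 4]{BT}, the quadratic coefficient may have either sign. For a separable function, a call splits into one-dimensional problems.

\subsection{The Determinant}
Fix $a\in\R$ and set
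\[
m=\min\sigma(aL^*L),\qquad P=aL^*L-m\,\Id .
\]
Then $P\succeq0$, $0\in\sigma(P)$ and $\|P\|=|a|\,(\max\sigma(L^*L)-\min\sigma(L^*L))$. For $\psi=(a,u)$, the function $\psi\circ L+P[\cdot]$ belongs to $\lsc$. Thus $P$ is the part of $\psi\circ L$ which cannot be passed to the oracle of $f$.

\begin{definition}
Let $t>0$. If the essential spectrum of $P$ meets $(t,+\infty)$, we put $\D(t)=+\infty$. Otherwise, $\D(t)=\prod_{p_j>t}(p_j/t)^{1/2}\in[1,+\infty]$, where the eigenvalues $p_j$ of $P$ are counted with multiplicity.
\end{definition}

The function $\D$ is non-increasing, and $\D(t)=1$ if and only if $\|P\|\le t$. It controls the size of the following sets.

\begin{definition}
Let $t>0$ and $0<r\le r'$. A finite set $\Xi\subset X$ is a \emph{$(t,r,r')$-stencil} if
\[
\min_{\xi\in\Xi}P[w-\xi]\le t\max\{\|w\|,r\}^2\qquad\text{whenever }\|w\|\le r'.
\]
\end{definition}

\begin{lemma}\label{lem:stencil}
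If $\|P\|\le t$, then $\{0\}$ is a $(t,r,r')$-stencil. If $\eta\in(0,1)$ and $\D((1-\eta)t)<+\infty$, there is a $(t,r,r')$-stencil with at most $C\eta^{-4}\log(er'/r)\,\D((1-\eta)t)$ points.
\end{lemma}
The proof is in Appendix \ref{app}.

\section{$\lsc$-Primal-Dual Algorithm for a General Operator}\label{sec:alg}
The following assumption, with parameters $a\in\R$, $\mu\ge0$ and $R,U>0$, is used in the rest of the paper.

\begin{assumption}\label{ass}
\
\begin{enumerate}[label=(\roman*)]
\item The functions $f:X\to(-\infty,+\infty]$ and $g:Y\to(-\infty,+\infty]$ are proper and lsc.
\item There is a saddle point $(\hat x,\hat\psi)$ with $\hat\psi=(a,\hat u)$, $\|\hat x\|\le R$, $\|\hat u\|\le U$ and
\[
(\forall x\in X)\quad \Lag(x,\hat\psi)\ge\hat F+\mu\|x-\hat x\|^2 .
\]
\item For $h\in\{f,g\}$ and $\phi\in\lsc$, the function $h-\phi$ has a minimizer whenever $h-\phi-\delta\|\cdot\|^2$ is bounded below for some $\delta>0$.
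\end{enumerate}
\end{assumption}

For $\mu=0$, item (ii) only asks for a saddle point. For $\mu>0$, it still allows arbitrarily many local minimizers. Item (iii) is automatic in finite dimension.

The idea of the algorithm is to replace the concave term $-P[\cdot]$ of $\psi\circ L$ by its tangents at the points of a stencil, and to use the growth to make the proximal coefficient negative.

\begin{algorithm}[H]\caption{$\lsc$-Primal-Dual Algorithm with Stencils}\label{alg}
\textbf{Initialize:} Choose $\gamma>0$, $\theta\in[0,1]$ and nonempty finite sets $\Xi_n\subset X$. Put $s=\mu-2\gamma$, $z_0=0$, $u_0=0$ and
\[
q_n(w)=\gamma\|Lw\|^2-s\|w\|^2+\min_{\xi\in\Xi_n}P[w-\xi].
\]
\textbf{Update:} For $n\in\N$, with $\psi_n=(a+\gamma,u_n)$,
\begin{itemize}
\item Primal step:
\[
x_n\in\argmin_{x\in X}\ f(x)+\psi_n(Lx)+q_n(x-z_n),\qquad y_n\in\argmin_{y\in Y}\ g(y)-\psi_n(y).
\]
\item Dual step: $u_{n+1}=u_n+\frac\gamma8(Lx_n-y_n)$.
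\item Relaxation: $z_{n+1}=(1-\theta)z_n+\theta x_n$.
\end{itemize}
\end{algorithm}

For fixed $\xi$, the function added to $f$ has quadratic part $-(m+s)\|x\|^2$. Hence an iteration takes $|\Xi_n|$ calls for $f$ and one call for $g$. By Assumption \ref{ass}(ii), the functions $f-(m+s)\|\cdot\|^2$ and $g-\psi_n$ are bounded below by $\gamma\|\cdot\|^2$ plus an affine function. By (iii) all minimizers exist, so the algorithm never stops. Another starting point is reduced to $(0,0)$ by a translation and a linear tilt.

To analyze the algorithm, write $\psi_u=(a+\gamma,u)$ and
\begin{align*}
\ell(x,y,u)&=f(x)+\psi_u(Lx)+g(y)-\psi_u(y), & E(x,y)&=\|x-\hat x\|^2+\|y-L\hat x\|^2,\\
e_n&=\ell(x_n,y_n,u_n)-s\|x_n-z_n\|^2, & E_n&=E(x_n,y_n).
\end{align*}
The number $e_n$ is known to the algorithm. Note that $\ell(\hat x,L\hat x,u)=\hat F$ and $\|Lx-y\|^2\le2E(x,y)$.

Let $\bar u=\hat u+2\gamma L\hat x$. Then $\psi_{\bar u}$ equals $\hat\psi-\gamma\|\cdot-L\hat x\|^2$ up to a constant, so Assumption \ref{ass}(ii) gives
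\begin{equation}\label{eq:growth}
\ell(x,y,\bar u)\ge\hat F+s\|x-\hat x\|^2+\gamma E(x,y)\qquad\text{for all }x,y.
\end{equation}
We denote by $M$ the set of all $v\in Y$ such that $\ell(x,y,v)\ge\hat F+s\|x-\hat x\|^2+\frac\gamma2E(x,y)$ for all $x,y$. It contains $\bar u$.

\begin{lemma}\label{lem:step}
For all $n\in\N$, $(x,y)\in X\times Y$ and $v\in M$,
\begin{gather}
e_n\le\ell(x,y,u_n)+q_n(x-z_n),\label{eq:up}\\
e_n-\hat F+\frac4\gamma\big(\|u_n-v\|^2-\|u_{n+1}-v\|^2\big)\ge s\|x_n-\hat x\|^2-s\|x_n-z_n\|^2+\frac{3\gamma}8E_n.\label{eq:low}
\end{gather}
\end{lemma}
\begin{proof}
The pair $(x_n,y_n)$ minimizes the right side of \eqref{eq:up}, and $q_n\ge-s\|\cdot\|^2$. This proves \eqref{eq:up}. By the dual step,
\begin{align*}
\ell(x_n,y_n,v)-\ell(x_n,y_n,u_n)&=\langle v-u_n,Lx_n-y_n\rangle\\
&=\frac4\gamma\big(\|u_n-v\|^2-\|u_{n+1}-v\|^2\big)+\frac\gamma{16}\|Lx_n-y_n\|^2 .
\end{align*}
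The last term is at most $\gamma E_n/8$, and \eqref{eq:low} follows from the definition of $M$.
\end{proof}

We can now state the convergence result.

\begin{theorem}\label{thm:conv}
Let Assumption \ref{ass} hold with $\mu>0$ and $U\le\mu R$. Let $\eta\in(0,1)$ and $0<t\le(2-\eta)\mu$. Run Algorithm \ref{alg} with $\gamma=\eta\mu/5$, $\theta=\gamma/(4s+\gamma)$ and $(t,r_n,20R/\eta)$-stencils $\Xi_n$, where $r_n=R/(n+1)$. Then the following hold.
\begin{enumerate}[label=\roman*.]
\item We have $\sum_{n}E_n\le 2560R^2/\eta^2$. In particular, $x_n$ converges strongly to the global minimizer $\hat x$. Moreover, $f(x_n)+g(y_n)\to\hat F$.
\item If $t\le(1-\eta)\mu$, then $\sum_n\G(\psi_n)\le64\mu R^2/\eta$.
\item If $t\le(1-\eta)\mu$, then $u_n$ converges weakly to some $u_\infty$, and $(\hat x,\psi_{u_\infty})$ is a saddle point of \eqref{SP}.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), let $\nu=s+\gamma/4$, so that $\nu\theta=\gamma/4$, $\nu(1-\theta)=s$ and $\mu/2\le\nu\le\mu$. The relaxation step gives the identity
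\[
\nu\|x_n-\hat x\|^2-s\|x_n-z_n\|^2=\frac{4\nu^2}\gamma\big(\|z_{n+1}-\hat x\|^2-\|z_n-\hat x\|^2\big)+\nu\|z_n-\hat x\|^2 .
\]
For $v\in M$, put $V_n(v)=\frac4\gamma\big(\nu^2\|z_n-\hat x\|^2+\|u_n-v\|^2\big)$. In \eqref{eq:low} we use $\frac{3\gamma}8E_n\ge\frac\gamma4\|x_n-\hat x\|^2+\frac\gamma8E_n$ and obtain
\begin{equation}\label{eq:V}
V_n(v)-V_{n+1}(v)\ge\hat F-e_n+\nu\|z_n-\hat x\|^2+\frac\gamma8E_n .
\end{equation}
The stencil property gives
\begin{equation}\label{eq:q}
q_n(w)\le(t+\gamma-s)\|w\|^2+tr_n^2\qquad\text{for }\|w\|\le20R/\eta,
\end{equation}
and $t+\gamma-s\le s$ because $t\le2\mu-5\gamma$. Suppose that $\|z_n-\hat x\|\le4R$. Then \eqref{eq:up} at $(\hat x,L\hat x)$ yields
\begin{equation}\label{eq:e}
e_n\le\hat F+s\|z_n-\hat x\|^2+tr_n^2,
\end{equation}
and \eqref{eq:V} becomes
\begin{equation}\label{eq:descent}
V_n(v)-V_{n+1}(v)+tr_n^2\ge\frac\gamma4\|z_n-\hat x\|^2+\frac\gamma8E_n .
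\end{equation}

Since $\|\bar u\|\le\frac75\mu R$, we have
\begin{equation}\label{eq:budget}
V_0(\bar u)+\sum_ntr_n^2\le\frac{60\mu R^2}{\eta}+4\mu R^2\le\frac{64\mu R^2}\eta .
\end{equation}
If $\|z_j-\hat x\|\le4R$ for all $j<n$, summing \eqref{eq:descent} gives $V_n(\bar u)\le64\mu R^2/\eta$, and hence
\begin{equation}\label{eq:bdd}
\|z_n-\hat x\|\le4R,\qquad\|u_n-\bar u\|\le2\mu R .
\end{equation}
By induction, \eqref{eq:e}, \eqref{eq:descent} and \eqref{eq:bdd} hold for every $n$.

Summing \eqref{eq:descent} now gives the bound on $\sum_nE_n$ and shows that $z_n\to\hat x$. The same inequality shows that $V_n(v)$ converges for each $v\in M$. Then $e_n\to\hat F$ by \eqref{eq:V} and \eqref{eq:e}. As $(u_n)$ is bounded and both $Lx_n$ and $y_n$ tend to $L\hat x$, we get $f(x_n)+g(y_n)\to\hat F$.

For (ii), we have $t+\gamma-s\le0$. If $\|x-z_n\|\le20R/\eta$, then \eqref{eq:up} and \eqref{eq:q} give
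\[
\ell(x,y,u_n)\ge e_n-tr_n^2 .
\]
In particular $\hat F\ge e_n-tr_n^2$. If $\|x-z_n\|>20R/\eta$, then $E(x,y)^{1/2}\ge16R/\eta$, and \eqref{eq:growth} and \eqref{eq:bdd} give
\[
\ell(x,y,u_n)\ge\hat F+\gamma E(x,y)-2\mu R\sqrt{2E(x,y)}\ge\hat F .
\]
Since $\inf_x\Lag(x,\psi_n)=\inf_{x,y}\ell(x,y,u_n)$, we conclude from \eqref{eq:V} that
\[
\G(\psi_n)\le\hat F-e_n+tr_n^2\le V_n(\bar u)-V_{n+1}(\bar u)+tr_n^2 .
\]
It remains to sum and use \eqref{eq:budget}.

For (iii), the function $u\mapsto\G(\psi_u)$ is a supremum of continuous affine functions, so it is weakly lsc. By (ii), every weak cluster point $u'$ of $(u_n)$ satisfies $\ell(\cdot,\cdot,u')\ge\hat F$. Thus $(\hat x,L\hat x)$ minimizes $\ell(\cdot,\cdot,u')$, which says that $(\hat x,\psi_{u'})$ is a saddle point.

Together with \eqref{eq:growth}, this shows that $v=\bar u+\lambda(u'-\bar u)$ lies in $M$ for small $\lambda>0$. Both $V_n(v)$ and $V_n(\bar u)$ converge, so $\langle u_n,u'-\bar u\rangle$ converges. If $u''$ is another weak cluster point, it follows that $\langle u_n,u'-u''\rangle$ converges. Its limit equals both $\langle u',u'-u''\rangle$ and $\langle u'',u'-u''\rangle$, so $u'=u''$. The bounded sequence $(u_n)$ therefore converges weakly.
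\end{proof}

\begin{remark}
If $\|P\|<2\mu$, we can take $\Xi_n=\{0\}$ for small $\eta$. The algorithm then makes one call for each function per iteration and does not use $R$. If $\|P\|<\mu$, it also converges to a saddle point. When $a=0$ or $L=\Id$, this applies for every $\mu>0$.
\end{remark}

Without growth, the same algorithm computes the saddle value.

\begin{theorem}\label{thm:val}
Let Assumption \ref{ass} hold with $\mu=0$, and let $\eps>0$. Run Algorithm \ref{alg} with $\gamma=\eps/18$, $\theta=0$ and a fixed $(\eps/2,R,R)$-stencil. Then
\[
\Big|\frac1N\sum_{n=0}^{N-1}e_n-\hat F\Big|\le\eps R^2\qquad\text{for all }N\ge144\Big(\frac U{\eps R}+\frac19\Big)^2 .
\]
\end{theorem}
\begin{proof}
Here $z_n=0$ and $s=-2\gamma$. By \eqref{eq:up}, $e_n\le\hat F+(3\gamma+\eps/2)R^2\le\hat F+\eps R^2$. With $w=x_n-\hat x$, the right side of \eqref{eq:low} is at least
\[
\gamma\big(2\|\hat x\|^2+4\langle w,\hat x\rangle+\tfrac38\|w\|^2\big)\ge-9\gamma R^2=-\tfrac12\eps R^2 .
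\]
We average \eqref{eq:low} with $v=\bar u$. Since $\|\bar u\|\le U+\eps R/9$, the telescoping terms contribute at most $4\|\bar u\|^2/(\gamma N)\le\frac12\eps R^2$.
\end{proof}

\begin{remark}
The coefficient $a$ need not be known in order to find $\hat x$. Let $X$ be finite dimensional, $\mu>0$ and $|a|\le\alpha$. The computation behind \eqref{eq:growth} shows that Assumption \ref{ass} also holds for $(a+\delta,\mu-\delta)$, $0\le\delta<\mu$, with a larger $U$. We can therefore run the algorithm in parallel over a finite grid of coefficients, with $\mu$ decreased by the mesh and $R$ enlarged, and drop a run when a call has no minimizer. At least one run satisfies Theorem \ref{thm:conv}. For all $x,y$,
\[
f(x)+g(y)+\big(U+\alpha\|Lx+y\|\big)\|Lx-y\|\ge\hat F+\mu\|x-\hat x\|^2,
\]
and the left side tends to $\hat F$ along that run. Hence the iterate with the smallest left side so far converges to $\hat x$.
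\end{remark}

\section{Complexity of the Saddle Point Problem}\label{sec:comp}
\subsection{Main result}
A \emph{method} knows $L,a,\mu,R,U$. It may use randomness and perform arbitrary computations, but it accesses $f$ and $g$ only through calls. It must succeed with probability at least $2/3$ on every pair satisfying Assumption \ref{ass}, whichever minimizers the oracle returns. We consider the least $N\in\{1,2,\dots,+\infty\}$ such that some method with at most $N$ calls finds
\begin{itemize}
\item a point $x$ with $\|x-\hat x\|^2\le\eps R^2$, when $\mu>0$ and $U=\mu R$;
\item a function $\psi\in\lsc$ with $\G(\psi)\le\eps\mu R^2$, when $\mu>0$ and $U=\mu R$;
\item a number $e$ with $|e-\hat F|\le\eps R^2$, when $\mu=0$.
\end{itemize}
These numbers are denoted by $N_{\rm pr}(\eps)$, $N_{\rm du}(\eps)$ and $N_{\rm val}(\eps)$, respectively.

\begin{theorem}\label{thm:main}
Let $\eps,\eta\in(0,1)$ and $K=C\eta^{-7}\eps^{-1}\log(e/\eps)$. For every $L$ and $a$, the following hold.
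\begin{enumerate}[label=\roman*.]
\item $N_{\rm pr}(\eps)\le K\,\D(2(1-\eta)\mu)$. If $\eps\le2^{-12}$, then $N_{\rm pr}(\eps)\ge\frac1{30}\D(2\mu)^{1/2}$.
\item $N_{\rm du}(\eps)\le K\,\D((1-\eta)\mu)$. If $a>0$ and $\eps\le2^{-13}\eta\mu/a$, then $N_{\rm du}(\eps)\ge\frac1{30}\D((1+\eta)\mu)^{1/2}$.
\item $\frac1{30}\D(2^{14}\eps)^{1/2}\le N_{\rm val}(\eps)\le C\big(1+\frac U{\eps R}\big)^2\D(\eps/4)$.
\end{enumerate}
The upper bounds are attained by deterministic methods. The lower bounds hold even if $g$ is known to the method and $f$ is continuous and weakly convex. For $a>0$, $f$ can be taken strongly convex.
\end{theorem}

Since $g$ is known in the lower bounds, they also cover methods which take proximal steps on $g^*_\Phi$, such as those of \cite[Section 4]{BT}.

\begin{corollary}\label{cor:main}
\
\begin{enumerate}[label=\roman*.]
\item If $X=\R^d$ and $\eps\le2^{-12}$, then
$\frac1{30}\D(2\mu)^{1/2}\le N_{\rm pr}(\eps)\le Cd^7\eps^{-1}\log(e/\eps)\,\D(2\mu)$.
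\item If $\|P\|\le(2-\eta)\mu$, then $N_{\rm pr}(\eps)\le C\eta^{-2}\eps^{-1}$. If $P$ has $k$ eigenvalues which are at least $(2+\eta)\mu$, then $N_{\rm pr}(2^{-12})\ge\frac1{30}(1+\eta/2)^{k/4}$.
\item $N_{\rm val}(\eps)$ is finite for every $\eps>0$ if and only if $P$ is compact.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), take $\eta=1/(d+1)$ and use $\D((1-\eta)t)\le(1+1/d)^{d/2}\D(t)$. Item (ii) follows from Theorem \ref{thm:conv} with $\Xi_n=\{0\}$ and averaged iterates, and from Theorem \ref{thm:main}(i). For (iii), $\D$ is finite on $(0,+\infty)$ exactly when $P$ has no nonzero essential spectrum.
\end{proof}

\subsection{Hiding a point from the oracle}
Fix $t>0$ with $\|P\|>t$. Let $X_1$ be the spectral subspace of $P$ for $[t,+\infty)$, and let $X_0=X_1^\perp$. We choose a subspace $W\subset X_1$ of finite dimension $k\ge1$, with orthogonal projection $\Pi$, and an operator $T\succeq\Id$ on $W$ such that
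\begin{equation}\label{eq:T}
P[x]\ge t\,T[\Pi x]\qquad\text{for all }x\in X.
\end{equation}

The number $\Delta=(\det T)^{1/2}$ can be made to approach $\D(t)$, finite or not. Indeed, if the essential spectrum of $P$ meets $(t,+\infty)$, the spectral subspace for $[t',+\infty)$ is infinite dimensional for some $t'>t$. We then take $W$ inside it and $T=(t'/t)\Id$. Otherwise we let $W$ be spanned by eigenvectors with eigenvalues above $t$, and take $T=P/t$ on $W$.

Let $w$ be a centered Gaussian vector in $W$ with covariance $\varsigma^2\Id$, and put $\kappa=\varsigma\sqrt{\log\Delta}$. For $\mu'>0$ we define
\begin{align*}
A_w&=\big\{(p,c)\in W\times W:\ \|p\|\le\kappa,\ \ \langle p,w\rangle-T[w-c]\le-\|w\|^2\big\},\\
\omega_w(\xi)&=\max\Big\{-\langle w,\xi\rangle,\ \sup_{(p,c)\in A_w}\big(\langle p,\xi\rangle-T[\xi-c]\big)\Big\},\qquad \xi\in W,\\
f_w(x)&=a\|Lx\|^2+\mu'\|x\|^2+t\,\omega_w(\Pi x).
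\end{align*}
Directly from the definition, $\omega_0=\kappa\|\cdot\|$ and
\begin{equation}\label{eq:omega}
-\langle w,\xi\rangle\le\omega_w(\xi)\le\max\{-\langle w,\xi\rangle,\kappa\|\xi\|\},\qquad\omega_w(0)=0,\qquad\omega_w(w)=-\|w\|^2 .
\end{equation}
The function $\omega_w+T[\cdot]$ is finite and is a supremum of affine functions. By \eqref{eq:T}, the function
\[
f_w-(m+\mu')\|\cdot\|^2=P[\cdot]+t\,\omega_w\circ\Pi
\]
is therefore convex and continuous. So $f_w$ is weakly convex, and strongly convex if $a>0$.

For every $\phi\in\lsc$ there are $\beta\in\R$ and $u\in X$, independent of $w$, with
\begin{equation}\label{eq:query}
(f_w-\phi)(x)=P[x]+\beta\|x\|^2-\langle u,x\rangle+t\,\omega_w(\Pi x).
\end{equation}
For $\beta<0$ this is unbounded below on $X_0$, because $0\in\sigma(P)$. For $\beta>0$ it is strongly convex. Hence $f_w$ satisfies Assumption \ref{ass}(iii).

\begin{lemma}\label{lem:hide}
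Fix $\phi\in\lsc$ and a correct answer to the call $\phi$ for $f_0$. With probability at least $1-2\Delta^{-1/2}$, this answer is also correct for $f_w$.
\end{lemma}
\begin{proof}
If $\beta<0$, the infimum is $-\infty$ for every $w$. Let $\beta\ge0$. The function \eqref{eq:query} splits as a sum over $X_0\oplus X_1$, and its part on $X_0$ does not depend on $w$. Let $h_w$ be its part on $X_1$. The function $h_0$ is strongly convex, so it has a unique minimizer $x^\circ$. It suffices to show that, with the stated probability, $x^\circ$ minimizes $h_w$ and $h_w(x^\circ)=h_0(x^\circ)$.

Put $c=\Pi x^\circ$. By the optimality condition, there is $p\in W$ with $\|p\|\le\kappa$ and $\langle p,c\rangle=\kappa\|c\|$ such that $x^\circ$ minimizes
\[
Q(x)=P[x]+\beta\|x\|^2-\langle u,x\rangle+t\langle p,x\rangle
\]
on $X_1$. Using \eqref{eq:T}, we get for $x\in X_1$,
\[
Q(x)\ge Q(x^\circ)+P[x-x^\circ]\ge h_0(x^\circ)+t\,T[\Pi x-c].
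\]
Consider the two events
\[
(p,c)\in A_w,\qquad\qquad-\langle w,c\rangle\le\kappa\|c\| .
\]
On the first, $h_w(x)\ge Q(x)-t\,T[\Pi x-c]\ge h_0(x^\circ)$ for all $x\in X_1$. On the second, $h_w(x^\circ)\le h_0(x^\circ)$ by \eqref{eq:omega}. It remains to show that each event fails with probability at most $\Delta^{-1/2}$.

By homogeneity we may take $\varsigma=1$. The second event fails with probability at most $e^{-\kappa^2/2}=\Delta^{-1/2}$. The first fails when $Z=\langle p,w\rangle+\|w\|^2-T[w-c]$ is positive. Completing the square,
\begin{align*}
\mathbb P(Z>0)\le\mathbb E\,e^{Z/3}&=\frac{e^{\|p\|^2/6}}{(2\pi)^{k/2}}\int_W\exp\Big(-\frac16\|w-p\|^2-\frac13T[w-c]\Big)\,dw\\
&\le e^{\kappa^2/6}\det\Big(\frac{\Id+2T}3\Big)^{-1/2}.
\end{align*}
The last step holds because the exponent is a nonpositive quadratic with Hessian $-(\Id+2T)/3$. Since $(1+2\lambda)/3\ge\lambda^{2/3}$ for $\lambda>0$, the right side is at most $\Delta^{1/6}\Delta^{-2/3}=\Delta^{-1/2}$.
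\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}[Upper bounds]
We apply Theorem \ref{thm:conv} and Lemma \ref{lem:stencil}, both with $\eta/2$ in place of $\eta$. We take $t=(2-\eta)\mu$ for (i) and $t=(1-\eta/2)\mu$ for (ii). By convexity of $\|\cdot-\hat x\|^2$ and $\G$, the averages of $x_n$ and of $\psi_n$, respectively, have the required accuracy after $\lceil C\eta^{-2}\eps^{-1}\rceil$ iterations. Each of these iterations takes at most $C\eta^{-5}\log(e/\eps)\,\D((1-\eta/2)t)$ calls. As $(1-\eta/2)^2\ge1-\eta$, the bounds follow. For (iii), we use Theorem \ref{thm:val} and Lemma \ref{lem:stencil} with $\eta=1/2$.
\end{proof}

\begin{proof}[Lower bounds]
In each case we specify $t$, $\mu'$, a radius $r$ and a fixed $g$, such that $(f_w,g)$ satisfies Assumption \ref{ass} whenever $\|w\|\le r$. We may assume $\|P\|>t$, since otherwise $\D(t)=1$. Take $\varsigma=r/(4\sqrt k)$. Then, for every $x\in X$,
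\begin{equation}\label{eq:ball}
\mathbb P(\|w\|>r)\le\frac1{16},\qquad\mathbb P\Big(\|w-x\|\le\frac r{64}\Big)\le\Big(\frac{\sqrt e}{16}\Big)^k\le\frac19 .
\end{equation}
The first bound is Markov's inequality. The second follows by bounding the density by its maximum and the volume of the unit ball of $W$ by $(2\pi e/k)^{k/2}$.

Consider a successful method with $N<+\infty$ calls. Fix oracles for $f_0$ and $g$, and let the oracle for $f_w$ repeat the answer for $f_0$ whenever that answer is correct. We call the output on $(f_0,g)$ the \emph{reference output}. This output and the calls leading to it are independent of $w$. By Lemma \ref{lem:hide} and a union bound, the runs on $f_0$ and $f_w$ with the same random seed coincide, except with probability $2N\Delta^{-1/2}$. Therefore
\[
\pi_0:=\mathbb P\big(\|w\|\le r\text{ and the reference output is correct for }(f_w,g)\big)\ge\frac23\cdot\frac{15}{16}-2N\Delta^{-1/2}.
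\]
We show in each case that $\pi_0\le5/9$. This gives $N\ge\frac5{144}\Delta^{1/2}\ge\frac1{30}\Delta^{1/2}$, and we let $\Delta\to\D(t)$.

For (i), take $t=2\mu$, $\mu'=\mu$, $r=R$, $g=-a\|\cdot\|^2$ and $\hat\psi=(a,0)$. Then $g-\hat\psi=0$, and by \eqref{eq:omega},
\[
f_w(x)+\hat\psi(Lx)\ge\mu\|x-w\|^2-\mu\|w\|^2,
\]
with equality at $x=w$. So Assumption \ref{ass} holds with $\hat x=w$, and \eqref{eq:ball} gives $\pi_0\le1/9$.

For (ii), take $t=(1+\eta)\mu$, $\mu'=\mu$, $r=U/\sqrt{at}$ and $g=-a\|\cdot\|^2+U\|\cdot\|$. Since $a>0$, we have $aL^*L\succeq t\,\Id$ on the invariant subspace $X_1$. The vector $\hat u=tL(L^*L|_{X_1})^{-1}w$ thus satisfies $L^*\hat u=tw$ and $\|\hat u\|\le\sqrt{at}\,\|w\|\le U$. With $\hat\psi=(a,\hat u)$, we have
\[
g-\hat\psi\ge0,\qquad f_w+\hat\psi\circ L\ge\mu\|\cdot\|^2,
\]
with equality at the origin in both. So Assumption \ref{ass} holds with $\hat x=0$ and $\hat F=0$.

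Let $\psi=(a',u)$ be the reference output. If $a'<a$, then $\G(\psi)=+\infty$. Otherwise, as $g^*_\Phi(\psi)\ge0$,
\[
\G(\psi)\ge-f_w(w)-\psi(Lw)\ge\eta\mu\|w\|^2-\langle L^*u,w\rangle .
\]
By symmetry and \eqref{eq:ball}, with probability at least $4/9$ we have both $\langle L^*u,w\rangle\le0$ and $\|w\|>r/64$. In that case $\G(\psi)>2^{-13}\eta\mu^2R^2/a\ge\eps\mu R^2$. Hence $\pi_0\le5/9$.

For (iii), use the pairs of case (i) with $t=2^{14}\eps$ and $\mu'=t/2$. They satisfy Assumption \ref{ass} with $\mu=0$, and their value is $-t\|w\|^2/2$. Since $(f_0,g)$ has value $0$, the reference output is at least $-\eps R^2$ with probability at least $2/3$. If $\|w\|>R/64$, the value of $(f_w,g)$ is below $-2\eps R^2$. Hence $\pi_0\le\frac13+\frac19$.
\end{proof}

Below the threshold, the rate $O(1/N)$ cannot be improved by deterministic methods. This is in contrast with the rate $O(1/N^2)$ for strongly convex $f$ and convex $g$ \cite{CP}.

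\begin{proposition}
Let $X=Y$ be infinite dimensional, $L=\Id$, $a=0$ and $U=\mu R>0$. For every deterministic method with $N$ calls, there is a pair satisfying Assumption \ref{ass} on which the output $x$ has $\|x-\hat x\|^2\ge R^2/(4N)$.
\end{proposition}
\begin{proof}
Let $g$ be the indicator of a closed subspace $H$ with infinite dimension and codimension, and put $\delta=R/(2\sqrt N)$. At the $i$-th call $(a_i,v_i)$ for $f$, choose $b_i\in H^\perp$ of norm $\delta$, orthogonal to $v_1,\dots,v_i$ and to $b_1,\dots,b_{i-1}$. Answer as for the indicator of $\{b_1,\dots,b_i\}$. At the end, choose $\hat x\in H$ of norm $\delta$, orthogonal to all $v_i$ and to $x$.

Let $f$ be the indicator of the set consisting of $\hat x$ and all $b_i$. The answers are correct, since in call $i$ every point chosen later ties with $b_i$. The vector $\hat u=2\mu\sum_ib_i$ lies in $H^\perp$, has norm at most $\mu R$, and satisfies $\langle\hat u,b_i\rangle=\mu\|b_i-\hat x\|^2$. So Assumption \ref{ass} holds, and $\|x-\hat x\|\ge\delta$.
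\end{proof}

\begin{remark}
Allowing both signs in $\lsc$ is essential. Let $X=Y=\R^d$, $L=\Id$ and $a>\mu>0$, and permit only calls $(a',u)$ with $a'\ge0$. The proofs of Lemma \ref{lem:hide} and of the lower bound in Theorem \ref{thm:main}(i) then apply with $(a+\mu)\Id$ in place of $P$, $\beta=a'$ and $X_0=\{0\}$. They show that at least $\frac1{30}\big(\frac{a+\mu}{2\mu}\big)^{d/4}$ calls are needed. With both signs, the cost does not depend on $d$.
\end{remark}

\begin{remark}
We do not determine the exact power of $\D$ between $1/2$ and $1$, and the lower bound for the multiplier is proved only for $a>0$. Positive growth forces a unique minimizer. When there are several minimizers, as for $x^4-x^2$, only the results on the saddle value apply.
\end{remark}

\section{Examples}\label{sec:ex}
\subsection{Model Operators}
\begin{example}[Finite differences]
Let $X=Y=\R^d$ and $(Lx)_j=(x_{j+1}-x_j)/2$ with cyclic indices. Let $a>0$, as for a nonconvex penalty on differences. The eigenvalues of $P$ are $a\sin^2(\pi j/d)$, so
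\[
\lim_{d\to\infty}\frac1d\log\D(t)=\frac12\int_0^1\log^+\Big(\frac at\sin^2\pi\tau\Big)\,d\tau .
\]
At a fixed small accuracy there are three regimes. For $a<\mu$, the cost of finding a saddle point does not depend on $d$. For $\mu<a<2\mu$, this is still true for the minimizer, while the multiplier needs $e^{\Theta(d)}$ calls. For $a>2\mu$, both need $e^{\Theta(d)}$ calls.
\end{example}

\begin{example}[Compact operators]
Let $X$ be infinite dimensional and let $L\ne0$ be compact. For $a\ge0$, the operator $P=aL^*L$ is compact, and the saddle value can be computed to every accuracy. For $a<0$, the operator $P=|a|(\|L\|^2\Id-L^*L)$ is not compact, and for small $\eps$ no bounded number of calls suffices. Thus, for general $f$, a concave quadratic $g$ is easier than a convex one.
\end{example}

\subsection{Application}
\begin{example}[Regularized least squares]
Consider the minimization of $f(x)+\|Lx-b\|^2$ on $\R^d$, with $\|L\|=1$ and an lsc regularizer $f$. After rescaling, the binary tomography model of \cite{BT} has this form. Every global minimizer forms a saddle point with $\hat\psi=(-1,-2b)$. Hence $\mu$ is simply the quadratic growth constant of the objective, and $P=\Id-L^*L$.

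If $\mu>1/2$, Algorithm \ref{alg} with $\Xi_n=\{0\}$ finds the global minimizer, whatever $f$ is. If $\mu<1/2$ and $k=\dim\ker L$, every method needs at least $\frac1{30}(2\mu)^{-k/4}$ calls for some weakly convex $f$. The constant $1/2$ is known as a sufficient condition for alternating projections in sparse recovery \cite{HLN}. For general regularizers it is therefore the exact limit of proximal splitting: below it, an efficient global guarantee for problems with a large kernel must use more about $f$ than its proximal operator.
\end{example}

\begin{thebibliography}{99}
\bibitem{BLT} E. Bednarczuk, D. Lorenz and T. H. Tran. Proximal algorithms for a class of abstract convex functions. \emph{Set-Valued Var. Anal.} 33 (2025).
\bibitem{BT} E. Bednarczuk and T. H. Tran. Primal-dual algorithms for abstract convex functions with respect to quadratic functions. arXiv:2601.07076, 2026.
\bibitem{BTS} E. Bednarczuk, T. H. Tran and M. Syga. Primal-dual algorithm for weakly convex functions under sharpness conditions. arXiv:2410.20977, 2024.
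\bibitem{CP} A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vision} 40 (2011), 120--145.
\bibitem{DPP} I. Dumer, M. S. Pinsker and V. V. Prelov. On coverings of ellipsoids in Euclidean spaces. \emph{IEEE Trans. Inform. Theory} 50 (2004), 2348--2356.
\bibitem{EM} M. Even and L. Massouli\'e. Concentration of non-isotropic random tensors with applications to learning and empirical risk minimization. arXiv:2102.04259, 2021.
\bibitem{ELP} B. Evens, P. Latafat and P. Patrinos. Convergence of the Chambolle--Pock algorithm in the absence of monotonicity. arXiv:2312.06540, 2023.
\bibitem{HLN} R. Hesse, D. R. Luke and P. Neumann. Alternating projections and Douglas--Rachford for sparse affine feasibility. \emph{IEEE Trans. Signal Process.} 62 (2014), 4868--4881.
\bibitem{LDZ} F.-Y. Liao, L. Ding and Y. Zheng. Error bounds, PL condition, and quadratic growth for weakly convex functions, and linear convergences of proximal point methods. In \emph{Learning for Dynamics and Control}, 2024.
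\bibitem{MSMC} T. M\"ollenhoff, E. Strekalovskiy, M. Moeller and D. Cremers. The primal-dual hybrid gradient method for semiconvex splittings. \emph{SIAM J. Imaging Sci.} 8 (2015), 827--857.
\bibitem{NY} A. S. Nemirovski and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Rog} C. A. Rogers. A note on coverings. \emph{Mathematika} 4 (1957), 1--6.
\bibitem{Rub} A. M. Rubinov. \emph{Abstract Convexity and Global Optimization}. Kluwer, 2000.
\bibitem{TCP} G. Tapia-Riera, C. Castera and N. Papadakis. On the Chambolle--Pock method for weakly convex-strongly concave problems. arXiv:2612.33527, 2026.
\bibitem{Vav} S. A. Vavasis. Approximation algorithms for indefinite quadratic programming. \emph{Math. Program.} 57 (1992), 279--311.
\end{thebibliography}

\appendix
\section{Construction of the stencils}\label{app}
The usual volume estimate loses a factor exponential in the number of eigenvalues above $t$, which is too much when these are close to $t$. We use a Gaussian construction instead.

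\begin{proof}[Proof of Lemma \ref{lem:stencil}]
The first assertion is immediate, so let $\|P\|>t$. Put $\delta=\eta/16$ and $t_0=(1-\eta/2)t$. The spectral subspace $W$ of $P$ for $(t_0,+\infty)$ has finite dimension $k\ge1$. On $W$, let $T=P/t_0\succ\Id$ and $\Delta=(\det T)^{1/2}$. Since $(1-\eta)t\le(1-\eta/2)t_0$,
\begin{equation}\label{eq:kDelta}
\D((1-\eta)t)\ge(1-\eta/2)^{-k/2}\Delta\ge\tfrac14k\eta\Delta .
\end{equation}
We first cover the ellipsoid $\mathcal E=\{x\in W:T^{-1}[x]\le1\}$ by balls of radius $1+2\delta$.

\emph{Step 1: one random center.} Let $\vartheta=\operatorname{tr}(\Id-T^{-1})$. Draw $\lambda$ uniformly from $(0,6/\sqrt\vartheta)$, and then draw $\xi$ from $\mathcal N(0,\lambda^2(T-\Id))$. We claim that
\begin{equation}\label{eq:hit}
\mathbb P\big(\|x-\xi\|\le1+\delta\big)\ge\frac\delta{192\Delta}\qquad\text{for every }x\in\mathcal E .
\end{equation}
We have $(\Id-T^{-1})^{-1}=(T-\Id)^{-1}+\Id$. Hence, for fixed $\lambda$, the density of $\xi$ with respect to $\mathcal N(x-T^{-1}x,\lambda^2(\Id-T^{-1}))$ equals
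\[
\Delta^{-1}\exp\Big(\frac{\|x-\xi\|^2-T^{-1}[x]}{2\lambda^2}\Big).
\]
This is at least $\Delta^{-1}$ when $\|x-\xi\|\ge1$. So the probability in \eqref{eq:hit} is at least
\[
\Delta^{-1}\,\mathbb P\big(1\le\|T^{-1}x+\lambda\zeta\|\le1+\delta\big),
\]
where $\zeta\sim\mathcal N(0,\Id-T^{-1})$ is independent of $\lambda$.

The function $\lambda\mapsto\|T^{-1}x+\lambda\zeta\|$ is $\|\zeta\|$-Lipschitz, at most $1$ at $0$, and at least $2$ at $3/\|\zeta\|$. It therefore lies in $[1,1+\delta]$ on a subinterval of $[0,3/\|\zeta\|]$ of length at least $\delta/\|\zeta\|$. Moreover, $\mathbb E\|\zeta\|^2=\vartheta$ and $\mathbb E\|\zeta\|^4\le3\vartheta^2$. By the Paley--Zygmund and Markov inequalities, $\sqrt\vartheta/2\le\|\zeta\|\le4\sqrt\vartheta$ with probability at least $\frac3{16}-\frac1{16}=\frac18$. For such $\zeta$, the variable $\lambda$ falls in the subinterval with probability at least $\delta/24$. This proves \eqref{eq:hit}.

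\emph{Step 2: covering $\mathcal E$.} As $\mathcal E$ contains the unit ball, a maximal $\delta$-separated subset $S$ of $\mathcal E$ has at most $(3/\delta)^k\Delta$ points, by comparison of volumes. Draw $\lceil192\Delta\delta^{-1}k\log(3/\delta)\rceil$ independent centers. By \eqref{eq:hit}, the expected number of points of $S$ at distance more than $1+\delta$ from all of them is at most $\Delta$. Fix an outcome with at most $\Delta$ such points, and add these points as centers. We obtain a set $\Gamma$ with
\[
|\Gamma|\le C\delta^{-1}\log(1/\delta)\,k\Delta
\]
such that every point of $\mathcal E$ is within $1+2\delta$ of $\Gamma$.

\emph{Step 3: all scales.} Let $\rho_j=\delta r(1+\delta)^j$ for $0\le j\le J$, where $J$ is the least index with $\rho_J\ge r'$. Put
\[
\Xi=\bigcup_{j=0}^J\rho_jT^{-1/2}\Gamma .
\]
We have $J+1\le C\delta^{-1}\log(1/\delta)\log(er'/r)$. With \eqref{eq:kDelta}, this gives the stated bound on $|\Xi|$.

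Let $\|w\|\le r'$, and write $w=w'+w''$ with $w'\in W$ and $w''\in W^\perp$. For the least $j$ with $\rho_j\ge\|w'\|$, we have $\rho_j\le\max\{(1+\delta)\|w'\|,\delta r\}$ and $T^{1/2}w'/\rho_j\in\mathcal E$. So some $\xi\in\Xi$ satisfies $T[w'-\xi]\le(1+2\delta)^2\rho_j^2$. Then
\begin{align*}
P[w-\xi]&\le t_0\big(T[w'-\xi]+\|w''\|^2\big)\le t_0(1+2\delta)^2(1+\delta)^2\big(\|w\|^2+\delta^2r^2\big)\\
&\le t_0\,e^{8\delta}\max\{\|w\|,r\}^2\le t\max\{\|w\|,r\}^2 .\qedhere
\end{align*}
\end{proof}

\end{document}
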